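# Exact Sampling and Optimal Training Cost for Wide Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian two-layer network of width $N$, trained by Bayes-by-Backprop or by Minimal VI, approaches its mean-field limit at rate $N^{-1/2}$ and uses of order $N^2$ neuron evaluations. We determine how far this balance between cost and accuracy can be improved. First, a neuron of the trained infinite-width network can be sampled *exactly*, at any finite training time, with finite expected work. A network of width $N$ with no finite-width bias and no gradient noise therefore costs $O(N)$. Second, the minimax cost of reaching accuracy $\varepsilon$ is of order $\varepsilon^{-2}\min(\sigma^{-2},\varepsilon^{-1})$, where $\sigma$ is the smallest initial standard deviation of the weights. It drops to $\varepsilon^{-2}$ if negative coefficients are allowed, whereas the SGD schemes cost $\varepsilon^{-4}$. Third, on $n$ observations the sampler attains the semiparametric variance bound at any cost growing faster than $n$. We also prove the ordering of the variances of the SGD schemes left open by Descours et al. The main tool is a dimension-free, bounded and unbiased estimator of a smooth function of a mean.

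## 1 Introduction

Variational inference trains a Bayesian neural network (BNN) by stochastic gradient descent (SGD) on the means and variances of its weights. For two-layer networks, Descours, Huix, Guillin, Michel, Moulines and Nectoux [DHG+23] proved that three such schemes share one infinite-width limit. These are an idealized scheme with exact Gaussian integrals, Bayes-by-Backprop (BbB) [BCKW15], and Minimal VI (MiVI), in which all neurons use the same Gaussian variables.

In [DHG+24] the same authors obtained central limit theorems. The noise driving the fluctuations is larger for MiVI, and they left open whether the variances of the trained networks are ordered in the same way. Their experiments suggested that MiVI offers the best compromise between computation and variance. They asked whether the mean-field limit could yield further improvements.

All three schemes evaluate every neuron on every observation. Hence they spend of order $\varepsilon^{-4}$ evaluations to come within $\varepsilon$ of the limit. We look for the best cost and the best variance among *all* algorithms, and obtain the following results.

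- **Exact sampling.** The weight distribution of the trained infinite-width BNN can be sampled without error, at finite expected cost per neuron (Theorem 1). This holds for every training horizon and every smooth loss. It extends to ReLU networks with trained output weights (Corollary 1).
- **Optimal cost.** We prove matching upper and lower bounds on the cost of accuracy $\varepsilon$ (Theorem 2). The order is $\varepsilon^{-2}$ for weights with variance of order one, and $\varepsilon^{-3}$ for nearly deterministic weights. Uncertainty on the weights thus makes training cheaper.
- **Optimal variance.** On a fixed sample, the new algorithm has the least asymptotic variance possible for a regular estimator, at almost linear cost. It is followed by the idealized and BbB schemes, and then by MiVI (Theorem 3).

Section 2 describes the model and the notion of cost. Section 3 states the results and Section 4 presents the algorithm. The proofs are in the appendix.

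**Related works.** Several methods reduce the cost of simulating mean-field equations. They include random batches [JLL20], multilevel and multi-index Monte Carlo [HT18, ST21], kernel thinning [CKB+26] and quasi-Monte Carlo [HPT26]. Multilevel Picard iterations reach the order $\varepsilon^{-2-\delta}$, for every $\delta>0$, when the drift is linear in the law [HKN22]. All these methods are approximate.

Unbiased estimators can be obtained by randomizing a discretization level [RG15, BG15]. They can also be obtained from branching processes, for polynomial or analytic nonlinearities and short times [HOT+19, PP22]. Such estimators take both signs and do not provide samples.

Our recursion is also a branching process, but at each node the power series is replaced by a Bernoulli factory [KO94, NP05]. Factories for non-analytic smooth functions of one coin are built in [HNP11] and, by randomized telescoping, in [KKLS25]. Existence for several coins is studied in [PS22]. Our factory combines the randomization of [RG15, BG15] with Richardson extrapolation. Its new ingredient is a tilted random splitting of the inputs, which makes the estimator bounded in every dimension.

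The final rejection step uses the Poisson coin of [BPR06], as does the first-order rejection sampler of [CCDR26]. The lower bounds use Assouad's method with biased coins, as in [ABRW12]. For non-Bayesian networks, the limiting variance was expressed through a backward equation in [DGL+26]. We use the same duality, in the Lagrangian coordinates of [CRBV20].

## 2 Setting and mean-field limit

We write $\langle f,\nu\rangle=\int f\,d\nu$ and $\|f\|_k=\max_{0\le j\le k}\sup\|D^jf\|$, with Euclidean operator norms.

### 2.1 Variational inference and evidence lower bound

The network is $f^N_{\boldsymbol w}(x)=\frac1N\sum_{i=1}^N s(w^i,x)$, where $w^i\in\mathbf R^d$ and $x\in\mathsf X$. Let $\gamma=\mathcal N(0,I_d)$ and $g(\rho)=\log(1+e^\rho)$. For $\theta=(m,\rho)\in\mathbf R^p$, let $q_\theta$ be the law of
$$\Psi_\theta(z)=\big(m_l+g(\rho_l)z_l\big)_{l\le d},\qquad z\sim\gamma .$$
Either all the $\rho_l$ equal one scalar and $p=d+1$, as in [DHG+24], or they are free and $p=2d$, as in [BCKW15]. We will use that $0<(\log g)'\le1$, and that all derivatives of positive order of $g$ and $\log g$ are bounded. Put
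$$\phi(\theta,z,x)=s(\Psi_\theta(z),x),\qquad H(\theta,x)=\langle s(\cdot,x),q_\theta\rangle,\qquad K(\theta)=\mathrm{KL}\big(q_\theta\,|\,\mathcal N(m_0,\sigma_0^2I_d)\big).$$
The data $(x,y)$ have law $\pi$. For a loss $\mathfrak L$, the regularized evidence lower bound is
$$-\mathbf E\,\mathfrak L\big(f^N_{\boldsymbol w}(x),y\big)-\frac1N\sum_{i=1}^NK(\theta^i),\qquad w^i\sim q_{\theta^i}\text{ independent}.$$

### 2.2 The three SGD schemes

Fix a learning rate $\kappa>0$ and a horizon $T>0$. For the square loss and $\xi=(x,y,z,z')$, set
$$B(\theta,\theta',\xi)=-\kappa\big(\phi(\theta',z',x)-y\big)\nabla_\theta\phi(\theta,z,x)-\kappa\nabla K(\theta).$$
The schemes start from i.i.d. $\theta_0^i\sim\mu_0$ and iterate
$$\theta^i_{k+1}=\theta^i_k+\frac1{N^2}\sum_{j=1}^NB_k^{ij}(\theta^i_k,\theta^j_k).\tag{1}$$
With independent $(x_k,y_k)\sim\pi$ and $Z_k^i\sim\gamma$, they correspond to the following choices.

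- **BbB:** $B_k^{ij}=B(\cdot,\cdot,x_k,y_k,Z^i_k,Z^j_k)$.
- **Idealized:** the conditional expectation of the BbB choice given $(x_k,y_k)$.
- **MiVI:** $B_k^{ij}=B(\cdot,\cdot,x_k,y_k,Z^2_k,Z^1_k)$.

We write $\mu^N_t=\frac1N\sum_i\delta_{\theta^i_{\lfloor Nt\rfloor}}$.

### 2.3 Mean-field limit, assumptions and cost

Let $A=\operatorname{supp}\mu_0$. For $a\in A$, consider the equation
$$\begin{aligned}\dot X_t(a)&=-\kappa\int\partial_1\mathfrak L(F_t(x),y)\,\nabla_\theta H(X_t(a),x)\,\pi(dx,dy)-\kappa\nabla K(X_t(a)),\\ X_0(a)&=a,\qquad F_t(x)=\int H(X_t(a'),x)\,\mu_0(da').\end{aligned}\tag{2}$$
Let $\bar\mu_t$ be the image of $\mu_0$ under $X_t$. The *trained weight distribution* is
$$\varrho_T=\int q_\theta\,\bar\mu_T(d\theta),\qquad\text{so that}\qquad F_T(x)=\langle s(\cdot,x),\varrho_T\rangle .$$

We call **A** the assumptions of [DHG+24]: the loss is quadratic, $p=d+1$, $s\in\mathcal C_b^\infty$, the data lie in a compact set, and $A$ is compact. Under **A**, $\mu^N$ converges to $\bar\mu$ for the three schemes [DHG+24, Theorem 1 and Lemma 2].

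For quantitative statements we use the class $\mathscr C(L,\sigma)$, with $L\ge1$ and $0<\sigma\le1$, of the problems satisfying the following conditions.

- **B1.** $|s|\le L$, and $\phi(\cdot,z,x)$ is $\mathcal C^4$ with $\|\phi(\cdot,z,x)\|_4\le L\,\ell(z,x)$. Here $\ell>0$ is such that $\gamma_x=\ell(\cdot,x)\gamma$ is a probability measure.
- **B2.** For $|u|\le\sup|s|$ one has $\partial_1\mathfrak L(u,y)=r(u,y)$, where $\|r(\cdot,y)\|_3\le L$.
- **B3.** The derivatives of $K$ of orders 2, 3 and 4 are bounded by $L$, and $|\nabla K|\le L$ on $A$.
- **B4.** $g(\rho_l)\ge\sigma$ for all $(m,\rho)\in A$ and all $l$.

Every problem satisfying **A** belongs to such a class, with $\ell\propto1+|z|^4$. On $\mathscr C(L,\sigma)$, equation (2) is a Lipschitz differential equation for $X_t-\mathrm{id}$ in the supremum norm, so it has a unique solution. Since $|\dot X_t(a)|\le\kappa(L^2+L+L|X_t(a)-a|)$,
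$$|X_t(a)-a|\le R_0:=(L+1)e^{\kappa LT},\qquad t\le T.\tag{3}$$

**Cost.** An algorithm knows $\kappa,T,L,\sigma,K,r,\ell$ and $\mu_0$. It may draw observations from $\pi$ and evaluate $(s,\nabla_ws)$ at points $(w,x)$ chosen adaptively. Its *cost* is the expected number of draws and evaluations. We assume exact real arithmetic and exact sampling from $\mu_0$, $\gamma_x$ and the standard laws. Running (1) up to time $T$ has cost of order $N^2$, even if a Gaussian integral counts as one evaluation.

## 3 Main results: exact sampling, optimal cost and optimal variance

**Theorem 1.** *There is an algorithm which, for every problem in $\mathscr C(L,\sigma)$, stops almost surely and returns a vector with law exactly $\varrho_T$. Its cost is at most $Cd\,\sigma^{-2}$, and its expected number of other operations is at most $Cd^2\sigma^{-2}$. The constant $C$ depends only on $\kappa$, $T$ and $L$.*

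Calling the algorithm $N$ times gives a network with weights of law $\varrho_T^{\otimes N}$, at cost $O(N)$. Its fluctuations are those of an i.i.d. sample: the martingale term in the central limit theorem of [DHG+24] is absent. The activation need not be smooth or bounded.

**Corollary 1.** *Suppose that the loss is quadratic, the labels are bounded and $A$ is compact. Suppose that $s(\cdot,x)$ is locally Lipschitz, with $|s(0,x)|+|\nabla_ws(w,x)|\le L(1+|w|)$ for almost every $w$. Then (2) has a unique solution in $\mathcal C(A,\mathbf R^p)$, and $\varrho_T$ can be sampled exactly at finite cost. This covers $s(w,x)=w_{\rm out}\max(w_{\rm in}\cdot x,0)$ with bounded inputs.*

We now turn to optimality. A *network* is a finite linear combination $\hat\varrho$ of Dirac masses and Gaussian laws on $\mathbf R^d$. It is *positive* if its coefficients are nonnegative. Ordinary networks, BNNs and ensembles of these are positive. The error of a random network is
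$$\sup_{x\in\mathsf X}\Big(\mathbf E\big|\langle s(\cdot,x),\hat\varrho\rangle-F_T(x)\big|^2\Big)^{1/2}.$$
Let $\mathrm{Cost}_\pm(\varepsilon,\sigma)$ be the infimum of the worst-case costs of algorithms with error at most $\varepsilon$ throughout $\mathscr C(L,\sigma)$. Define $\mathrm{Cost}_+(\varepsilon,\sigma)$ in the same way for algorithms that return positive networks.

**Theorem 2.** *Fix $d$, $\kappa$, $T$ and $L\ge L_0(d)$. There is $\varepsilon_0>0$ such that, uniformly in $\varepsilon\le\varepsilon_0$ and $\sigma\in(0,1]$,*
$$\mathrm{Cost}_+(\varepsilon,\sigma)\asymp\varepsilon^{-2}\min(\sigma^{-2},\varepsilon^{-1}),\qquad \mathrm{Cost}_\pm(\varepsilon,\sigma)\asymp\varepsilon^{-2}.$$
*The first upper bound is attained by networks with equal coefficients. Both lower bounds hold already for problems satisfying* **A**. *Moreover, every exact sampler of $\varrho_T$ on $\mathscr C(L,\sigma)$ has worst-case cost at least $c\,\sigma^{-2}$.*

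The role of $\sigma$ has a simple explanation. A neuron computed from $k$ evaluations carries a Monte Carlo variance of order $1/k$. A signed network can subtract this variance. A positive network must either make it smaller than $\varepsilon$, or absorb it in the variance $\sigma^2$ that the weight is meant to have.

Theorem 2 is a minimax statement. Its hard instances have a wide prior, a widely spread initialization, and test inputs outside the support of $\pi$. It gives no lower bound for an individual problem.

The sampler of Theorem 1 draws many fresh observations, so we finally compare all methods on the same amount of data. Assume **A**, fix $f\in\mathcal C_b^\infty(\mathbf R^p)$, and let $b=\mathbf E\,B(\cdot,\cdot,\xi)$ with $\xi\sim\pi\otimes\gamma\otimes\gamma$. Let $P$ solve the linear backward equation
$$\dot P_t(a)=-\int\Big[\partial_1b(X_t(a),X_t(a'))^{\!\top}P_t(a)+\partial_2b(X_t(a'),X_t(a))^{\!\top}P_t(a')\Big]\mu_0(da'),\tag{4}$$
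with $P_T=\nabla f\circ X_T$. Define
$$\begin{aligned}\alpha(a')&=f(X_T(a'))+\int_0^T\!\!\int P_t(a)\cdot b(X_t(a),X_t(a'))\,\mu_0(da)\,dt,\\ \beta_t(\xi)&=\iint P_t(a)\cdot B(X_t(a),X_t(a'),\xi)\,\mu_0(da)\mu_0(da'),\qquad \bar\beta_t(x,y)=\mathbf E[\beta_t\mid x,y].\end{aligned}$$

**Theorem 3.** *Assume* **A**.

1. *Let $n=\lfloor NT\rfloor$ be the number of observations used by (1). Then $\sqrt n\,\langle f,\mu^N_T-\bar\mu_T\rangle$ converges in law to a centred Gaussian variable, with variance*
$$\begin{aligned}V_{\rm Id}=V_{\rm BbB}&=T\operatorname{Var}_{\mu_0}\alpha+T\int_0^T\operatorname{Var}\bar\beta_t\,dt,\\ V_{\rm MiVI}&=T\operatorname{Var}_{\mu_0}\alpha+T\int_0^T\operatorname{Var}\beta_t\,dt .\end{aligned}$$
*With $V_*=\operatorname{Var}_\pi\int_0^T\bar\beta_t\,dt$, one has*
$$V_*\le V_{\rm Id}=V_{\rm BbB}\le V_{\rm MiVI}.$$

2. *No regular estimator of $\langle f,\bar\mu_T\rangle$ based on $n$ observations from an unknown $\pi$ has asymptotic variance below $V_*$.*

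3. *Let $f(\theta)=\langle h,q_\theta\rangle$ with $h\in\mathcal C_b^\infty(\mathbf R^d)$, for instance $h=s(\cdot,x)$. Run the sampler of Theorem 1 on the empirical law of $n$ observations to get $w^1,\dots,w^{M_n}$, where $M_n/n\to\infty$. The cost is $O(M_n)$, and*
$$\sqrt n\,\Big(\frac1{M_n}\sum_{i=1}^{M_n}h(w^i)-\langle f,\bar\mu_T\rangle\Big)\Longrightarrow\mathcal N(0,V_*).$$

Item 1 answers the question raised after Theorem 2 of [DHG+24]. By items 2 and 3, the optimal variance is reached at a cost such as $n\log\log n$, compared with $n^2$ for the SGD schemes.

## 4 The sampling algorithm

**A random quadrature rule.** The first step turns bounded unbiased estimates of a point into bounded unbiased estimates of any smooth function of that point.

**Proposition 1.** *Let $R>0$, $\eta\in(0,1]$ and $n_0=\lceil16R^2/\eta\rceil$. There is a procedure which takes i.i.d. copies of a vector $Y$, with values in a ball of radius $R$ of a Euclidean space $E$, and returns a point $\bar y$ and a signed measure $\Lambda$ with at most 14 atoms. It has the following properties.*

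1. *The number of copies is drawn before any of them is read, and its mean is at most $22n_0$. The procedure uses $O(\dim E)$ operations per copy.*
2. *For every vector-valued $f\in\mathcal C^3_b(E)$,*
$$\mathbf E\langle f,\Lambda\rangle=f(\mathbf EY),\qquad |\langle f,\Lambda\rangle-f(\bar y)|\le\eta\|f\|_3 .$$
*The inequality holds for every realization.*

**Two recursive routines.** Put $\tilde\phi=\phi/\ell$. Then $\|\tilde\phi(\cdot,z,x)\|_4\le L$, and the mean of $\tilde\phi$ for $z\sim\gamma_x$ is $H$. Let $\chi(\theta)=\chi_0(|\theta|^2/R_0^2)$, where $\chi_0$ is smooth, equals 1 on $[0,1]$ and vanishes on $[4,\infty)$. Define
$$G_{a,x,y,z}(\theta,u)=-\kappa\,r(u,y)\nabla_\theta\tilde\phi(\theta,z,x)-\kappa\,\chi(\theta-a)\nabla K(\theta).$$
By **B1**–**B3**, $\|G_{a,x,y,z}\|_3\le M$ for some $M=M(\kappa,T,L)\ge L$. The routines below use Proposition 1 with $R=2M(T+1)$ and $\eta=1$. Every call uses fresh randomness.

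> **Neuron**$(a,t)$. Draw $\tau$ uniformly in $[0,T]$. If $\tau\ge t$, return $a$. Otherwise draw $(x,y)\sim\pi$ and $z\sim\gamma_x$. Build $\Lambda$ from independent copies of the pair $(\mathrm{Neuron}(a,\tau),\mathrm{Output}(x,\tau))$. Return $a+T\langle G_{a,x,y,z},\Lambda\rangle$.
>
> **Output**$(x,t)$. Draw $a'\sim\mu_0$ and $z'\sim\gamma_x$. Build $\Lambda$ from independent copies of $\mathrm{Neuron}(a',t)$. Return $\langle\tilde\phi(\cdot,z',x),\Lambda\rangle$.

**Proposition 2.** *For $a\in A$ and $t\le T$, $\mathrm{Neuron}(a,t)$ stops almost surely. Its cost is at most $C$ and it uses at most $Cd$ other operations on average, where $C=C(\kappa,T,L)$. Moreover,*
$$|\mathrm{Neuron}(a,t)-a|\le R,\qquad\mathbf E\,\mathrm{Neuron}(a,t)=X_t(a).$$

The bound $|\langle f,\Lambda\rangle|\le2\|f\|_3$ does not depend on $R$, so the estimates do not grow along the recursion. This is why no smallness condition on $T$ is needed.

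**From parameters to weights.** To sample $\varrho_T$, we draw $a\sim\mu_0$ and then $w\sim q_{X_T(a)}$, without ever computing $X_T(a)$. A Gaussian log-density is linear in its natural parameters, and Propositions 1 and 2 estimate these without bias. A Poisson coin turns the estimates into an exact rejection test; see Appendix A.3.

## 5 Conclusion

The trained infinite-width BNN can be sampled exactly, one neuron at a time. This yields the optimal order of the training cost and, on a fixed sample, the optimal variance.

These results concern orders of growth. Our constants increase very quickly with $T$ and $L$, and we do not claim that the sampler beats MiVI at the widths used in practice. It remains open whether stability of the flow (2) allows a cost polynomial in $T$.

## A Exact sampling: proof of Theorem 1

### A.1 The random quadrature rule

*Proof of Proposition 1.*

**Step 1: two finite differences.** Given $y_1,\dots,y_4\in E$ with mean $\bar y$, put $e_b=y_b-\bar y$ and $e=(e_b)_b\in E^4$. Define
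$$\Delta_2=\delta_{\bar y}-\tfrac12\delta_{\frac{y_1+y_2}2}-\tfrac12\delta_{\frac{y_3+y_4}2},\qquad \Delta_3=2\delta_{\bar y}-\tfrac12\sum_{b<b'}\delta_{\frac{y_b+y_{b'}}2}+\tfrac14\sum_b\delta_{y_b}.$$
Both measures annihilate affine functions. Since $\sum_be_b=0$, every quadratic form $Q$ satisfies $\sum_{b<b'}Q(e_b+e_{b'})=2\sum_bQ(e_b)$. Hence $\Delta_3$ annihilates polynomials of degree two.

By convexity, $|\frac{e_1+e_2}2|^2=|\frac{e_3+e_4}2|^2\le\frac14|e|^2$ and $\sum_{b<b'}|\frac{e_b+e_{b'}}2|^3\le\frac32\sum_b|e_b|^3$. Taylor's formula at $\bar y$ then gives
$$|\langle f,\Delta_2\rangle|\le\tfrac18\|f\|_3|e|^2,\qquad|\langle f,\Delta_3\rangle|\le\tfrac16\|f\|_3|e|^3.\tag{5}$$

**Step 2: a tilted splitting.** Arrange $4k$ inputs in an array $(Y_{i,b})$, with $i\le k$ and $b\in\mathbf Z/4\mathbf Z$. For a vector of shifts $c\in(\mathbf Z/4\mathbf Z)^k$, take
$$y_b(c)=\frac1k\sum_{i=1}^kY_{i,b+c_i}.$$
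The mean $\bar y$ does not depend on $c$. If $\bar Y_i$ denotes the mean of row $i$, then
$$e(c)=\sum_i\zeta_i(c_i),\qquad \zeta_i(j)=\tfrac1k\big(Y_{i,b+j}-\bar Y_i\big)_b,\qquad\sum_j\zeta_i(j)=0 .$$
For each coordinate $\iota$ of $E^4$, let $v_\iota=\sum_{i,j}\zeta_{i,\iota}(j)^2$. The inputs lie in a ball of radius $R$, so
$$V:=\sum_\iota v_\iota=\frac4{k^2}\sum_{i,b}|Y_{i,b}-\bar Y_i|^2\le\frac{16R^2}k .$$
If $V=0$, then $e\equiv0$ and we set $D\equiv1$. Otherwise, discard the coordinates with $v_\iota=0$ and put $u_\iota=e_\iota/\sqrt{v_\iota}$. Let $Z_\iota^\pm$ be the mean of $\exp(\pm u_\iota(c))$ for uniform $c$. Hoeffding's lemma gives $Z_\iota^\pm\le\exp(1/2)$. Define a probability density with respect to the uniform law by
$$D(c)=\sum_{\iota,\pm}\frac{v_\iota}{2V}\,\frac{\exp(\pm u_\iota(c))}{Z_\iota^\pm}\ \ge\ \exp(-\tfrac12)\sum_\iota\frac{v_\iota}V\cosh u_\iota(c).$$
It is a mixture of explicit product laws. It can therefore be sampled and evaluated in $O(k\dim E)$ operations.

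For $q\ge2$, Jensen's inequality gives $|e|^q\le V^{q/2}\sum_\iota(v_\iota/V)|u_\iota|^q$. Since $u^2\le2\cosh u$ and $|u|^3\le3\cosh u$, we obtain for every $c$
$$|e(c)|^2\le53\,\frac{R^2}k\,D(c),\qquad|e(c)|^3\le320\Big(\frac{R^2}k\Big)^{3/2}D(c).$$
Draw $c$ with density $D$, and set $\hat\Delta_q^k=\Delta_q(c)/D(c)$ for $q=2,3$. By (5), every realization satisfies
$$|\langle f,\hat\Delta^k_2\rangle|\le7\,\frac{R^2}k\|f\|_3,\qquad|\langle f,\hat\Delta^k_3\rangle|\le54\Big(\frac{R^2}k\Big)^{3/2}\|f\|_3.\tag{6}$$

Given the array, the mean of $\hat\Delta^k_q$ is the uniform average of $\Delta_q(c)$ over $c$. For each fixed $c$, the shifted array is again i.i.d. Write $I(k)=\mathbf Ef\big(\frac1k\sum_{i\le k}Y_i\big)$ and $S(k)=2I(2k)-I(k)$. Then
$$\mathbf E\langle f,\delta_{\bar y}+\hat\Delta_2^k\rangle=S(2k),\qquad \mathbf E\langle f,\hat\Delta_3^k\rangle=2I(4k)-3I(2k)+I(k)=S(2k)-S(k).\tag{7}$$

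**Step 3: a random level.** Draw $j\ge1$ with probability $\omega_j=(2^{3/2}-1)2^{-3j/2}$. Use one array with $n_0$ rows to form $\bar y$ and $\hat\Delta_2^{n_0}$, and a second array with $2^jn_0$ rows to form $\hat\Delta_3^{2^jn_0}$. Return $\bar y$ and
$$\Lambda=\delta_{\bar y}+\hat\Delta_2^{n_0}+\omega_j^{-1}\hat\Delta_3^{2^jn_0}.$$
This measure has at most $3+11$ atoms. The mean number of inputs is $4n_0(1+\sum_j2^j\omega_j)\le22n_0$. By (6) and $R^2/n_0\le\eta/16$,
$$|\langle f,\Lambda\rangle-f(\bar y)|\le\Big(7\,\frac{R^2}{n_0}+30\Big(\frac{R^2}{n_0}\Big)^{3/2}\Big)\|f\|_3\le\eta\|f\|_3 .$$
By (7), $\mathbf E\langle f,\Lambda\rangle$ telescopes to $\lim_kS(k)=f(\mathbf EY)$. ∎

### A.2 The recursion

*Proof of Proposition 2.*

**Step 1: termination.** By item 1 of Proposition 1, the tree of calls can be generated before any value is computed. Given $\tau<t$, a call to Neuron makes on average at most $n_1=22n_0(1+22n_0)$ further calls to Neuron, directly or through Output. All of them have time argument $\tau$.

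Let $c_k(t)$ be the expected number of calls to Neuron in generation $k$. Then
$$c_0=1,\qquad c_{k+1}(t)\le\frac{n_1}T\int_0^tc_k(\tau)\,d\tau .$$
Hence $c_k(t)\le(n_1t/T)^k/k!$, and the expected total number of calls is at most $e^{n_1}$. Each call to either routine uses at most one observation and 14 evaluations, and $O(d)$ operations per input. This proves termination and the cost bounds.

**Step 2: boundedness.** We argue by induction from the leaves. Suppose that the inputs of a call satisfy $|\mathrm{Neuron}(a,\cdot)-a|\le2MT$ and $|\mathrm{Output}|\le2L$. They then lie in a ball of radius $R$, so $|\langle f,\Lambda\rangle|\le2\|f\|_3$. The value returned therefore satisfies the same bounds.

**Step 3: unbiasedness.** Put $Y_t(a)=\mathbf E\,\mathrm{Neuron}(a,t)$ and $U_t(x)=\mathbf E\,\mathrm{Output}(x,t)$. Apply Proposition 1 conditionally on $(a',z')$ for Output, and on $(\tau,x,y,z)$ for Neuron. This gives
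$$U_t(x)=\int H(Y_t(a'),x)\,\mu_0(da'),$$
$$Y_t(a)=a+\int_0^t\!\!\iint G_{a,x,y,z}\big(Y_\tau(a),U_\tau(x)\big)\,\gamma_x(dz)\,\pi(dx,dy)\,d\tau .$$
By (3) and **B2**, the pair $(X,F)$ solves the same system. Thus
$$\sup_a|Y_t-X_t|\le M(1+L)\int_0^t\sup_a|Y_\tau-X_\tau|\,d\tau,$$
and Gronwall's lemma gives $Y=X$. ∎

### A.3 The rejection step

*Proof of Theorem 1.* Draw $a=(m^a,\rho^a)\sim\mu_0$, and write $\theta^*=(m^*,\rho^*)=X_T(a)$. Given $a$, it suffices to sample $\mathcal N(m_l^*,g(\rho_l^*)^2)$ independently for each $l\le d$. Fix $l$. All constants below depend only on $\kappa,T,L$.

**Step 1: reduction to unit scale.** Let $k=\lceil\sigma^{-2}\rceil$ and $\lambda=\sqrt k\,g(\rho^a_l)\ge1$. Let $\psi\in\mathcal C_b^\infty(\mathbf R)$ be the identity on $[-R_0,R_0]$, with $|\psi|\le R_0+1$. Put
$$u(\theta)=\frac{\psi(m_l-m_l^a)}\lambda,\qquad v(\theta)=\frac{g\big(\rho_l^a+\psi(\rho_l-\rho_l^a)\big)}{g(\rho_l^a)}.$$
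If $\zeta_1,\dots,\zeta_k$ are i.i.d. with law $\mathcal N(u(\theta^*),v(\theta^*)^2)$, then by (3)
$$m_l^a+\frac\lambda k\sum_{i=1}^k\zeta_i\sim\mathcal N\big(m_l^*,g(\rho^*_l)^2\big).$$
It remains to sample one $\zeta_i$ at bounded cost.

**Step 2: the natural parameters.** Let $f=(f_1,f_2)=(-u/v^2,\,1/(2v^2))$. The target density is proportional to $\exp(-f_2(\theta^*)\zeta^2-f_1(\theta^*)\zeta)$. The bounds on the derivatives of $\log g$ give $|\log v|\le R_0+1$. They also give constants $c\le1\le C_1$ such that $f_2\ge3c$ everywhere and $\|f\|_3\le C_1$.

Apply Proposition 1 with $\eta=c/C_1$ to copies of $\mathrm{Neuron}(a,T)$. At bounded cost, we obtain $\hat f=\langle f,\Lambda\rangle$ with
$$\mathbf E\hat f=f(\theta^*),\qquad\hat f_2\ge2c,\qquad|\hat f|\le2C_1 .$$
Consequently, for every real $\zeta$,
$$0\le\hat E(\zeta):=(\hat f_2-c)\zeta^2+\hat f_1\zeta+\frac{C_1^2}c\ \le\ \Gamma(\zeta):=2C_1(\zeta^2+|\zeta|)+\frac{C_1^2}c .$$

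**Step 3: a Poisson coin.** Propose $\zeta$ with density proportional to $e^{-c\zeta^2}$. Draw a Poisson number, of mean $\Gamma(\zeta)$, of independent copies of $\hat f$. Mark each copy with probability $\hat E(\zeta)/\Gamma(\zeta)$. Accept $\zeta$ if no copy is marked, and otherwise start again.

Given $\zeta$, the number of marks is Poisson with mean
$$(f_2(\theta^*)-c)\zeta^2+f_1(\theta^*)\zeta+C_1^2/c .$$
The accepted value therefore has exactly the target law. A trial succeeds with probability at least $\mathbf Ee^{-\Gamma(\zeta)}>0$, and it uses $\mathbf E\Gamma(\zeta)<\infty$ copies on average. By Wald's identity, the cost of one $\zeta_i$ is bounded by a constant. The algorithm needs $dk\le2d\sigma^{-2}$ such variables. ∎

### A.4 Unbounded and nonsmooth activations

*Proof of Corollary 1.* The function $H(\theta,x)=\int s(w,x)q_\theta(w)\,dw$ is smooth in $\theta$, and its derivatives are locally bounded uniformly in $x$. Thus (2) is locally well posed in $\mathcal C(A,\mathbf R^p)$. Differentiating $\mathbf E\,s(\Psi_\theta(z),x)$ gives $|\nabla_\theta H|\le C(1+|\theta|)$, and $\nabla K$ satisfies the same bound.

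Along the solution,
$$\frac d{dt}\Big[\frac12\int(F_t(x)-y)^2\,d\pi+\langle K,\bar\mu_t\rangle\Big]=-\frac1\kappa\int|\dot X_t|^2\,d\mu_0\le0 .$$
Since $K\ge0$, the residual stays bounded in $L^2(\pi)$. Hence $|\dot X_t|\le C(1+|X_t|)$. The solution is global, and up to time $T$ it stays in a ball of explicit radius $R_1$.

Let $\chi_1\in\mathcal C_c^\infty$ equal 1 on the ball of radius $R_1+1$, and let $\nu(w)\propto e^{-|w|}$ be a probability density. In Section 4, replace $z\sim\gamma_x$ by $w\sim\nu$, and use
$$\tilde\phi(\theta,w,x)=\chi_1(\theta)\,s(w,x)\,q_\theta(w)/\nu(w).$$
The Gaussian tails of $q_\theta$ make $\|\tilde\phi(\cdot,w,x)\|_4$ bounded uniformly in $(w,x)$. Its mean is $\chi_1H$, and replacing $H$ by $\chi_1H$ does not change the solution of (2). Choose $r$ with bounded derivatives of orders 0 to 3, equal to $u-y$ for $|u|\le\sup|\chi_1H|$. Conditions **B3** and **B4** hold because $A$ is compact.

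The proofs above use $\tilde\phi$ only through its mean and its $\mathcal C^4$ bound. They therefore apply with a larger value of $L$. ∎

## B Optimal cost: proof of Theorem 2

In this appendix, constants depend only on $d,\kappa,T,L$.

### B.1 Upper bounds

The empirical measure of $\lceil L^2\varepsilon^{-2}\rceil$ exact samples has error at most $\varepsilon$. By Theorem 1, its cost is $O(\varepsilon^{-2}\sigma^{-2})$.

For a bound that does not involve $\sigma$, draw $a\sim\mu_0$. Let $\hat\theta$ be the average of $k=\lceil LR^2/\varepsilon\rceil$ copies of $\mathrm{Neuron}(a,T)$, and draw $w\sim q_{\hat\theta}$. Given $a$, the vector $\hat\theta$ has mean $X_T(a)$ and variance at most $R^2/k$. Since $\|H(\cdot,x)\|_2\le L$, the bias of $s(w,x)$ is at most $LR^2/(2k)\le\varepsilon/2$. The empirical measure of $\lceil2L^2\varepsilon^{-2}\rceil$ such weights has error at most $\varepsilon$ and cost $O(\varepsilon^{-3})$.

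For signed networks, draw $a\sim\mu_0$ and build $\Lambda$ from copies of $\mathrm{Neuron}(a,T)$, with $\eta=1$. The network $\int q_\theta\,\Lambda(d\theta)$ predicts $\langle H(\cdot,x),\Lambda\rangle$. This prediction has mean $F_T(x)$ and is bounded by $2L$. The average of $\lceil4L^2\varepsilon^{-2}\rceil$ copies has error at most $\varepsilon$ and cost $O(\varepsilon^{-2})$.

### B.2 An information bound

**Lemma 1.** *Let $v_1,\dots,v_J$ be independent uniform signs. Given $v$, let $(S_{j,x})$ be independent signs with means $\delta v_j$, where $\delta\le1/2$. An algorithm adaptively reads $Q$ of these entries, with $\mathbf EQ<\infty$. Let $\hat v_j$ be the conditional mean of $v_j$ given the entries read and the internal randomness of the algorithm. Then*
$$\sum_j\mathbf E\hat v_j^2\le4\delta^2\,\mathbf EQ .$$

*Proof.* After each reading, the $v_j$ are conditionally independent. Reading a new entry $S$ in row $j$ changes only the conditional mean $\mathsf m$ of $v_j$. By Bayes' formula, it becomes $(\mathsf m+S\delta)/(1+S\delta\mathsf m)$. The change has modulus at most $\delta(1-\mathsf m^2)/(1-\delta|\mathsf m|)\le2\delta$. The vector of conditional means is a bounded martingale that starts at 0 and stops after $Q$ steps. The claim follows from the orthogonality of its increments. ∎

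### B.3 The lower bound for all networks

Take a single input, the square loss and $s(w)=\tanh w_1$. Let the prior be $\mathcal N(0,I_d)$, and let $\mu_0$ be the Dirac mass at the parameters of the prior. The labels are signs with mean $\delta v$, where $v$ is a hidden uniform sign. For $L\ge L_0(d)$, these problems belong to $\mathscr C(L,\sigma)$ for every $\sigma\le1$.

On the ball given by (3), we have $\partial_{m_1}H\in[c,1]$. Since $H$ is odd in $m_1$, we also have $H=hm_1$ with $h\in[c,1]$. Equation (2) gives
$$\frac d{dt}(vm_1)=\kappa\delta\,\partial_{m_1}H-\kappa(1+h\,\partial_{m_1}H)\,vm_1,\qquad m_1(0)=0 .$$
Therefore $vF_T\ge c'\delta$ for some $c'>0$.

Let $\hat F$ be the prediction of an algorithm with error at most $\varepsilon$. Given what the algorithm has seen, $v\hat F\le0$ with probability at least $(1-|\hat v|)/2$. Hence
$$\varepsilon^2\ge(c'\delta)^2\,\frac{1-\mathbf E|\hat v|}2 .$$
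With $\delta=2\varepsilon/c'$, we get $\mathbf E|\hat v|\ge1/2$. Lemma 1 then shows that the cost is at least $1/(16\delta^2)\ge c\,\varepsilon^{-2}$.

### B.4 The lower bound for positive networks

Put $\delta=C_0\max(\sigma,\sqrt\varepsilon)$. We first choose $C_0\ge1$ large, and then $\delta_0>0$ small. If $\delta>\delta_0$, then $\min(\sigma^{-2},\varepsilon^{-1})$ is bounded by a constant and Section B.3 suffices. We therefore assume $\delta\le\delta_0$. The constants $C$ below do not depend on $C_0$ or $\delta_0$.

**Step 1: the instances.** Set
$$J=\lfloor\varepsilon^{-2}/100\rfloor,\qquad\lambda=\min\big(1,(10\kappa T)^{-1/2}\big),\qquad D=\kappa\lambda T\delta .$$
Fix a smooth function with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For $j\le J$, let $\chi_j(w)$ be its value at $w_1-5j$. These functions have disjoint supports.

The training inputs are $1,\dots,n$, drawn uniformly, and all labels equal 1. The loss is quadratic. With $v$ and $S$ as in Lemma 1, define
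$$s(w,x)=\lambda\sum_{j\le J}S_{j,x}\,(w_1-5j)\,\chi_j(w),\qquad x\le n .$$
For each $\omega\in\{\pm1\}^J$, add to $\mathsf X$ two test inputs, whose activations are
$$h_\omega(w)=\sum_j\omega_j\chi_j(w),\qquad f_\omega(w)=\sum_j(w_1-5j-\omega_jD)^2\chi_j(w).$$
These do not depend on $v$ or $S$. Thus an evaluation reveals at most one entry of $S$, and a draw from $\pi$ reveals none.

Let $\mu_0$ be uniform on the $J$ parameters with mean $(5j,0,\dots,0)$ and all standard deviations equal to $\sigma$. Take a centred prior with $\sigma_0^2=(5J+1)/\delta^2$. The derivatives of the activations are bounded by absolute constants, and $\sigma_0\ge1$. For $L\ge L_0(d)$, all these problems therefore belong to $\mathscr C(L,\sigma)$. When $p=d+1$, they satisfy **A**.

Choose $n$ so large that the event
$$\mathcal G=\Big\{\max_j\Big|\frac1n\sum_xS_{j,x}-\delta v_j\Big|\le\delta^2\Big\}$$
has probability at least $1-D^2/100$.

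**Step 2: the trained network.** We work on $\mathcal G$. Write $5j+u_j(t)$ for the first mean coordinate of neuron $j$, and set $U(t)=\max_{j,\,t'\le t}|u_j(t')|$.

By (3), all standard deviations stay below $e^{R_0}\sigma$. Gaussian averaging thus changes a function of $w_1$ with bounded second derivative by $O(\sigma^2)$. As long as $U\le1$, it follows that $|F_t(x)|\le\lambda U+C\sigma^2$ for $x\le n$, and that $\partial_{m_1}H=\lambda S_{j,x}+O(\sigma^2)$ at neuron $j$. Equation (2) gives
$$|\dot u_j-\kappa\lambda\delta v_j|\le\kappa\lambda^2U+C\delta^2 .$$
For small $\delta_0$, we have $CT\delta^2\le D/20$ and $2D<1$. Integrating yields $U\le D+U/10+D/20$, so $U\le2D$ on the whole of $[0,T]$. Integrating once more,
$$|u_j(T)-v_jD|\le D/5+D/20=D/4 .$$
Put $p_j=\langle\chi_j,\varrho_T\rangle$. For large $C_0$ and small $\delta_0$, we have $\varepsilon\le D^2/8$ and, on $\mathcal G$,
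$$p_j\ge\frac{1-C\sigma^2}J\ge\frac{0.9}J,\qquad\langle f_v,\varrho_T\rangle\le\frac{D^2}{16}+C\sigma^2\le\frac{D^2}8.\tag{8}$$

**Step 3: what an accurate algorithm must know.** Let $\hat\varrho\ge0$ be returned by an algorithm with error at most $\varepsilon$, and put $\hat p_j=\langle\chi_j,\hat\varrho\rangle$. Expectations now include the randomness of $v$ and $S$.

Averaging the error bound for $h_\omega$ over $\omega$ gives $\mathbf E\sum_j(\hat p_j-p_j)^2\le\varepsilon^2$. Hence
$$\mathbf E\sum_j|\hat p_j-p_j|\le\sqrt J\,\varepsilon\le0.1.\tag{9}$$
Given $S$, the output is independent of $v$, so the error bound also applies to $f_v$. Using (8) and $0\le f_v\le9$, we obtain
$$\mathbf E\langle f_v,\hat\varrho\rangle\le\frac{D^2}8+\frac{9D^2}{100}+\varepsilon\le0.35\,D^2.\tag{10}$$

Given what the algorithm has seen, the conditional mean of $(w_1-5j-v_jD)^2$ is at least $D^2(1-\hat v_j^2)$, for every $w$. Because $\hat\varrho$ is positive, we may integrate this inequality against $\chi_j\hat\varrho$. With (8) and (9), this gives
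$$\mathbf E\langle f_v,\hat\varrho\rangle\ge D^2\,\mathbf E\sum_j\hat p_j(1-\hat v_j^2)\ge D^2\Big[0.9\Big(0.99-\frac1J\sum_j\mathbf E\hat v_j^2\Big)-0.1\Big].$$
Comparing with (10), we find $\sum_j\mathbf E\hat v_j^2\ge J/4$. By Lemma 1, the cost on some instance is at least
$$\frac J{16\delta^2}\ge c\,\varepsilon^{-2}\min(\sigma^{-2},\varepsilon^{-1}).$$

Finally, an exact sampler of cost $Q_0$ gives $\mathrm{Cost}_+(\varepsilon,\sigma)\le\lceil L^2\varepsilon^{-2}\rceil Q_0$. Letting $\varepsilon\to0$ shows that $Q_0\ge c\,\sigma^{-2}$. ∎

## C Optimal variance: proof of Theorem 3

Constants may now depend on the problem and on $f$. We write $O_q(r)$ for a variable with $L^q$ norm at most $Cr$, uniformly in the indices. Under **A**, $Db$ and $D^2b$ are bounded. The functions $X$ and $P$ and their first two time derivatives are bounded on $[0,T]\times A$.

### C.1 The SGD schemes

Write $B_k^{ij}=b+W_k^{ij}$. The function $W_k^{ij}$ is independent of the past, and it is centred when $i\ne j$. The norm $\|W_k^{ij}\|_1$ has bounded moments of every order. Set
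$$X_k^i=X_{k/N}(\theta_0^i),\qquad P_k^i=P_{k/N}(\theta_0^i),\qquad e_k^i=\theta_k^i-X_k^i .$$

**Step 1: size of the error.** By (1) and (2),
$$e^i_{k+1}-e^i_k=\frac1{N^2}\sum_j\big[b(\theta_k^i,\theta_k^j)-b(X_k^i,X_k^j)\big]+\frac{S_k^i+M_k^i}N+O_2(N^{-2}),\tag{11}$$
where
$$S_k^i=\frac1N\sum_jb(X_k^i,X_k^j)-\langle b(X_k^i,\cdot),\bar\mu_{k/N}\rangle,\qquad M_k^i=\frac1N\sum_{j\ne i}W_k^{ij}(\theta_k^i,\theta_k^j).$$
The $X_k^j$ are i.i.d., so $S_k^i=O_2(N^{-1/2})$. The $M_k^i$ are martingale differences of size $O_2(1)$. Summing (11) and applying Gronwall's lemma gives $e_k^i=O_2(N^{-1/2})$ for $k\le n$. Also $e_{k+1}^i-e_k^i=O_2(N^{-1})$.

**Step 2: duality.** Let $\Xi_k=\frac1N\sum_iP_k^i\cdot e_k^i$. Expand $b$ to first order in (11), and expand $P$ to first order in time. The terms of $\Xi_{k+1}-\Xi_k$ that are linear in $e_k$ add up to
$$\frac1{N^2}\sum_ie_k^i\cdot\Big(\dot P_{k/N}(\theta_0^i)+\frac1N\sum_j\big[\partial_1b(X_k^i,X_k^j)^{\!\top}P_k^i+\partial_2b(X_k^j,X_k^i)^{\!\top}P_k^j\big]\Big).$$
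By (4) and independence, the large parenthesis is $O_2(N^{-1/2})$. So this expression is $O_1(N^{-2})$, as are the Taylor remainders. Hence
$$\Xi_n=\frac1N\sum_{k<n}\frac1N\sum_iP_k^i\cdot(S_k^i+M_k^i)+O_1(N^{-1}).\tag{12}$$

**Step 3: the two sources of noise.** The average $\frac1N\sum_iP_k^i\cdot S_k^i$ is a V-statistic of the $\theta_0^i$. Its kernel is bounded, and centred in the second variable. By the Hoeffding decomposition, it equals
$$\Big\langle\int P_{k/N}(a)\cdot b\big(X_{k/N}(a),X_{k/N}(\cdot)\big)\mu_0(da),\ \mu_0^N-\mu_0\Big\rangle+O_2(N^{-1}).$$

In $\frac1N\sum_iP_k^i\cdot M_k^i$, replacing $\theta_k$ by $X_k$ causes an error $O_2(N^{-1/2})$. Now condition on $(x_k,y_k)$, and for MiVI also on $(Z_k^1,Z_k^2)$. Up to the factor $1-1/N$, the resulting expression is a U-statistic of the i.i.d. variables $\theta_0^i$, or of $(\theta_0^i,Z_k^i)$ for BbB. It is therefore within $O_2(N^{-1/2})$ of
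$$\Upsilon_k=\begin{cases}\bar\beta_{k/N}(x_k,y_k)-\mathbf E\beta_{k/N}&\text{for the idealized and BbB schemes},\\ \beta_{k/N}(x_k,y_k,Z_k^2,Z_k^1)-\mathbf E\beta_{k/N}&\text{for MiVI}.\end{cases}$$
The variables $\frac1N\sum_iP_k^i\cdot M_k^i-\Upsilon_k$ are martingale differences. Their total contribution to (12) is thus $O_2(N^{-1})$.

**Step 4: conclusion.** Taylor's formula gives $\langle f,\mu_T^N\rangle=\langle f\circ X_T,\mu_0^N\rangle+\Xi_n+O_1(N^{-1})$. Replacing the Riemann sum in $k$ by an integral in the first source term, we get
$$\langle f,\mu_T^N-\bar\mu_T\rangle=\langle\alpha,\mu_0^N-\mu_0\rangle+\frac1N\sum_{k<n}\Upsilon_k+O_1(N^{-1}).$$
The variables $\alpha(\theta_0^i)$ and $\Upsilon_k$ are independent and have bounded fourth moments. The central limit theorem for triangular arrays, with $n/N\to T$, gives the stated variances.

Conditional Jensen's inequality gives $\operatorname{Var}\bar\beta_t\le\operatorname{Var}\beta_t$. The Cauchy–Schwarz inequality in time gives $V_*\le T\int_0^T\operatorname{Var}\bar\beta_t\,dt$. This proves item 1.

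### C.2 The efficiency bound and the exact sampler

Let $\pi'$ be another law on the compact data set, with associated objects $b'$, $X'$ and $\bar\mu'$. The bounds on $Db'$ and $D^2b'$ are uniform in $\pi'$. Put $e_t=X_t'-X_t$ and
$$\mathcal R^2=\int_0^T\big\langle|b'-b|^2+\|D(b'-b)\|^2,\ \bar\mu_t\otimes\bar\mu_t\big\rangle\,dt .$$
Gronwall's lemma gives $\sup_t\|e_t\|_{L^2(\mu_0)}\le C\mathcal R$.

Differentiate $\int P_t\cdot e_t\,d\mu_0$ in time, and expand $b'$ to first order. The terms containing $Db$ cancel by (4). The terms containing $D(b'-b)$ and the Taylor remainder have time integral $O(\mathcal R^2)$. What remains is $\langle\bar\beta_t,\pi'-\pi\rangle$. With $\varphi=\int_0^T\bar\beta_t\,dt$, we obtain
$$\langle f,\bar\mu_T'-\bar\mu_T\rangle=\langle\varphi,\pi'-\pi\rangle+O(\mathcal R^2).\tag{13}$$

First take $\pi'=(1+u\chi)\pi$, with $\chi$ bounded and centred. Then $\mathcal R=O(|u|)$, so the functional $\pi\mapsto\langle f,\bar\mu_T\rangle$ has derivative $\langle\varphi\chi,\pi\rangle$ along this path. These scores $\chi$ form a dense linear subspace of the centred functions in $L^2(\pi)$. The efficient influence function is therefore $\varphi-\langle\varphi,\pi\rangle$, whose variance is $V_*$.

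An estimator is regular if the limit law of its rescaled error is the same under all the laws $(1+\chi/\sqrt n)\pi$. The convolution theorem [vdV98, Theorem 25.20] states that this limit law is then the convolution of $\mathcal N(0,V_*)$ with another law. This proves item 2.

Now take for $\pi'$ the empirical law of $n$ observations. Then $b'-b$ and $D(b'-b)$ are averages of $n$ bounded, centred, independent terms, so $\mathbf E\mathcal R^2=O(1/n)$. By (13),
$$\sqrt n\,\langle f,\bar\mu_T'-\bar\mu_T\rangle\Longrightarrow\mathcal N(0,V_*).$$
Given the observations, Theorem 1 shows that $M_n^{-1}\sum_ih(w^i)$ has mean exactly $\langle f,\bar\mu_T'\rangle$. Its conditional variance is $O(1/M_n)=o(1/n)$. The cost bound of Theorem 1 does not depend on the data law, so the total cost is $O(M_n)$. This proves item 3. ∎
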